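# Adaptive sampling in the Pick-Freeze Mirror algorithm: consistency and traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pick-Freeze Mirror algorithm of Costa, Gadat, Gendre and Klein estimates all Sobol' indices on-line by probing one random subset of inputs per iteration. We ask whether it remains consistent when each subset is drawn with probability proportional to the power $\beta$ of its current estimate, as in their experiments with $\beta=\pm1$. We prove that the iterates converge under every adaptive rule, and that the limit is correct for all codes if and only if $\beta\ge0$. The rule $\beta=-1$ is consistent with at most three inputs, but has a wrong limit with positive probability for a sum of five uniform variables. With $p$ inputs and $p$ large, even $\beta=-0.62^p$ can fail. We also identify the patterns of null indices behind these failures. For the Ishigami function, the probability of a correct limit is one for $\beta\ge-1$ and zero for $\beta<-1$.

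## 1 Introduction

### 1.1 Motivation

Global sensitivity analysis splits the variance of the output $Y=f(X^1,\dots,X^p)$ of a numerical code among the groups of its independent inputs. The share of a group $u$ is its Sobol' index $S_u^*$, and the total share of its subgroups is the closed index $\Sigma_u^*$ [15]. The Pick-Freeze method estimates $\Sigma^*_u$ from pairs of runs that have the inputs in $u$ in common [12].

Costa, Gadat, Gendre and Klein [4] recently turned this method into an on-line estimator of the whole vector $\mathbf S^*$. Each iteration draws a subset from a distribution $a$, performs one Pick-Freeze experiment, and updates the estimate $\hat{\mathbf S}_n$ by entropic mirror descent. They prove almost sure convergence when $a$ is fixed and charges every subset.

With exponentially many subsets, it is tempting to let the estimate decide where to look. Section 4.3 of [4] compares uniform sampling numerically with two such strategies, $a\propto\hat{\mathbf S}_n$ and $a\propto1/\hat{\mathbf S}_n$. Whether these strategies have the right limit is not asked there, nor elsewhere to our knowledge. The difficulty is that the objective now moves with the iterate, and that its weights degenerate at the target as soon as one index is null.

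Three lines of work bear on this question. The first concerns procedures that choose their own observations. Lai and Robbins [13] showed that acting on the current least squares estimate can lead to a wrong limit. Lamberton, Pagès and Tarrès [14] studied when the two-armed bandit algorithm settles on the wrong arm. In both cases the cause is a lack of exploration, which makes the strategy $a\propto\hat{\mathbf S}_n$ the natural suspect.

The second concerns entropic mirror descent near the boundary of the simplex. Azizian, Iutzeler, Malick and Mertikopoulos [1, 2] quantify its slow convergence there. In their setting the mean field is fixed and has an isolated solution.

The third concerns projections applied in an arbitrary order [3, 6]. We borrow from it the idea of proving convergence through monotonicity with respect to a cluster point. These results are deterministic, and they identify the limit when every constraint keeps being visited. Here that property is precisely what may fail.

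This paper shows that the natural suspect is innocent. Neglecting the indices that look small never destroys consistency, whereas favouring them by any negative power can. The reason is that some families of null indices can be driven to zero by probing only their own members. Such a family can then absorb the sampling effort, and the other estimates freeze.

### 1.2 Organisation of the paper

Section 2 sets the notation and introduces these families. Section 3 describes the adaptive algorithm and states the results. Section 4 applies them to benchmark functions, and Section 5 discusses what remains open. The proofs are in Appendix A, and the standard inequalities they use are in Appendix B.

## 2 Null Sobol' indices and self-certifying families

### 2.1 Framework and notations

**Numerical code.** The inputs $X^1,\dots,X^p$ are independent, $p\ge2$, and $Y=f(X)$ satisfies $\operatorname{Var}(Y)>0$ and $\mathbb E[Y^4]<\infty$.

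**Subsets and simplex.** We write $[p]=\{1,\dots,p\}$ and let $\Upsilon$ be the set of its *nonempty* subsets. The simplex of probability vectors on $\Upsilon$ is $\Delta$. As subscripts, $1$ and $12$ stand for $\{1\}$ and $\{1,2\}$.

For $u\in\Upsilon$, let $b_u=(\mathbf 1_{v\subset u})_{v\in\Upsilon}$. These vectors form a basis of $\mathbb R^\Upsilon$, and $b_{[p]}=\mathbf 1$. By Möbius inversion,

$$x=\sum_{u}\check x_u\,b_u,\qquad\text{where}\quad \check x_u=\sum_{v\supset u}(-1)^{|v|-|u|}x_v .$$

**Sobol' indices.** The vector $\mathbf S^*\in\Delta$ is characterized by

$$\langle b_u,\mathbf S^*\rangle=\Sigma_u^*=\frac{\operatorname{Var}(\mathbb E[Y\mid X^i,\,i\in u])}{\operatorname{Var}(Y)}.$$

For $s\in\Delta$, the error on the closed index of $u$ is $D_u(s)=\langle b_u,s\rangle-\Sigma_u^*\in[-1,1]$. We set

$$\mathcal A=\{u:S^*_u>0\},\qquad \mathcal Z=\{u:S^*_u=0\},\qquad \mathcal Z_0=\{u:\Sigma^*_u=0\}\subset\mathcal Z .$$

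**Pick-Freeze sample.** Let $Y^{(u)}$ be the output obtained by keeping the inputs in $u$ and redrawing the others. Then $\operatorname{Cov}(Y,Y^{(u)})=\Sigma_u^*\operatorname{Var}(Y)$.

### 2.2 Self-certifying families

For $\mathcal V\subset\Upsilon$, consider the polyhedral cone

$$\mathcal C_{\mathcal V}=\{\phi\in\mathbb R_+^\Upsilon:\ \phi_u=\check\phi_u=0\ \text{ for all }u\notin\mathcal V\}.$$

**Definition 2.1.** A nonempty family $\mathcal V$ is *self-certifying* if some $\phi\in\mathcal C_{\mathcal V}$ is positive on all of $\mathcal V$.

If such a family is contained in $\mathcal Z$, then

$$\sum_{v\in\mathcal V}\phi_v s_v=\sum_{u\in\mathcal V}\check\phi_uD_u(s)\qquad\text{for all }s\in\Delta.\tag{1}$$

Matching the closed indices of the members of $\mathcal V$ therefore forces their Sobol' indices to vanish. Similar certificates describe the nonexistence of the maximum likelihood estimate in log-linear models [7]. The special feature here is that the same family appears on both sides.

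A singleton $\{\{i\}\}$ is self-certifying. So is $\{v\subset w:|v|\ge2\}$ when $|w|\ge3$, by the identity behind the Efron–Stein inequality [5]:

$$\sum_{\emptyset\ne v\subset w}(|v|-1)s_v=(|w|-1)\langle b_w,s\rangle-\sum_{i\in w}\langle b_{w\setminus i},s\rangle .$$

Unions of self-certifying families are self-certifying. We write $\mathcal Z^\circ$ for the union of those contained in $\mathcal Z$. It may be empty.

## 3 Pick-Freeze Mirror algorithm with adaptive sampling

### 3.1 The algorithm

Start from $\hat m_0=0$ and a deterministic $\hat{\mathbf S}_0\in\Delta$ with positive coordinates. As in [4, Theorem 3.3], the steps $\eta_n>0$ satisfy

$$\sum_n\eta_n=\infty,\qquad\sum_n\eta_n^2<\infty .$$

Let $\mathcal F_n$ be the history up to time $n$. An *adaptive rule* is a sequence of $\mathcal F_n$-measurable distributions $a_n\in\Delta$. Iteration $n+1$ is as follows.

1. Draw $U=U_{n+1}$ from $a_n$. Using fresh inputs, compute a Pick-Freeze sample $(Y_{n+1},Y'_{n+1})$ for $U$.
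2. Set $g_{n+1}=(Y_{n+1}-\hat m_n)\big[(Y_{n+1}-\hat m_n)\langle b_U,\hat{\mathbf S}_n\rangle-(Y'_{n+1}-\hat m_n)\big]$.
3. Define $\hat{\mathbf S}_{n+1}\in\Delta$ by $\hat S_{n+1,v}\propto\hat S_{n,v}\exp(-\eta_{n+1}g_{n+1}\mathbf 1_{v\subset U})$, and let $\hat m_{n+1}$ be the mean of $Y_1,\dots,Y_{n+1}$.

For constant $a_n$ this is Algorithm 1 of [4]. The *$\beta$-rule* is

$$a_{n,u}=\frac{\hat S_{n,u}^{\,\beta}}{\sum_{v\in\Upsilon}\hat S_{n,v}^{\,\beta}} .$$

The strategies "S", "unif" and "1/S" of [4] correspond to $\beta=1,0,-1$. A rule is *consistent* for a code if $\hat{\mathbf S}_n\to\mathbf S^*$ almost surely. The total *effort* spent on $u$ is $T_u=\sum_n\eta_{n+1}a_{n,u}$.

### 3.2 Theoretical results

**Almost sure convergence.** The first result needs no assumption on the rule.

**Theorem 3.1 (Arbitrary adaptive rules).** *The following hold almost surely.*

*(i) $\hat{\mathbf S}_n$ converges to a limit $\hat{\mathbf S}_\infty$ that is positive on $\mathcal A$. Moreover $D_u(\hat{\mathbf S}_\infty)=0$ whenever $T_u=\infty$.*

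*(ii) If $T_u=\infty$ for every $u$ in the support of $\hat{\mathbf S}_\infty$, then $\hat{\mathbf S}_\infty=\mathbf S^*$.*

*(iii) Let $a_{n,u}\propto\pi(\hat S_{n,u})$, where $\pi:(0,1]\to(0,\infty)$ is continuous and $\pi(x)=O(\log^2x)$ as $x\to0$. Then $\hat{\mathbf S}_\infty=\mathbf S^*$. This covers every $\beta$-rule with $\beta\ge0$.*

In (iii), the weight $\pi$ may vanish arbitrarily fast at $0$. No forced exploration is needed.

**Starvation.** Let $\mathsf{St}$ be the event that $T_u<\infty$ for some $u$.

**Theorem 3.2 (Zero-one laws).** *Use the $\beta$-rule with $\beta<0$.*

*(i) Almost surely, $\hat{\mathbf S}_\infty=\mathbf S^*$ outside $\mathsf{St}$. On $\mathsf{St}$, the zero set of $\hat{\mathbf S}_\infty$ is a self-certifying subfamily of $\mathcal Z$. In particular, $\mathbb P(\mathsf{St})=0$ if $\mathcal Z^\circ=\emptyset$.*

*(ii) If $\mathcal Z^\circ\neq\emptyset$ and $\beta\le-2$, then $\mathbb P(\mathsf{St})=1$.*

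*(iii) Suppose that $\mathcal Z_0\ne\emptyset$ and that every element of $\mathcal C_{\mathcal Z}$ is supported in $\mathcal Z_0$. Then $\mathbb P(\mathsf{St})=0$ for $\beta\ge-1$, and $\mathbb P(\mathsf{St})=1$ for $\beta<-1$.*

*(iv) If $\mathcal Z^\circ\ne\mathcal Z$, then $\sum_n\eta_{n+1}\|\hat{\mathbf S}_n-\mathbf S^*\|_1^{1+|\beta|}=\infty$ almost surely.*

On $\mathsf{St}$, every null index outside $\mathcal Z^\circ$ receives a positive limit. So when $\mathcal Z^\circ\neq\mathcal Z$ there is an exact alternative. If $\mathcal Z^\circ=\emptyset$, all $\beta$-rules are consistent. Otherwise, all those with $\beta\le-2$ fail with probability one.

**Traps.** To reach every negative exponent, we use a nondegeneracy condition:

**(H)** For each $u\ne[p]$, the point $(\mathbb E Y,\mathbb E Y)$ is interior to the support of $(Y,Y^{(u)})$.

**Theorem 3.3 (Wrong limits).** *Assume (H). Let $k\ge1$, and let $w\subset[p]$ have size $m\ge3k+1$. Suppose that $\Sigma_w^*<1$ and that, for nonempty $v\subset w$, $S_v^*>0$ if and only if $|v|\le k$. Use the $\beta$-rule with*

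$$\beta\le-\binom{m-k-2}{k-1}^{-1}.$$

*Then, for every $s^\dagger\in\Delta$ that agrees with $\mathbf S^*$ on the subsets of $w$, and every $\varepsilon>0$,*

$$\mathbb P\big(\|\hat{\mathbf S}_\infty-s^\dagger\|_1<\varepsilon\big)>0 .$$

*For a nonempty open set of initial points, this probability tends to one as $\sum_n\eta_n^2\to0$.*

The variance not explained by $w$ can thus be attributed in an essentially arbitrary way. With $k=1$, four influential inputs that have no interaction among themselves and do not explain all the variance are enough to trap the rule "1/S".

**Corollary 3.4 (Which exponents are safe).**

*(i) The $\beta$-rule is consistent for all codes in all dimensions if and only if $\beta\ge0$.*

*(ii) For $p\in\{2,3\}$, it is consistent for all codes if and only if $\beta\ge-1$.*

*(iii) For $p\ge5$, there is a polynomial code for which it is inconsistent for all $\beta\le-\gamma_p$, where*

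$$\frac1{\gamma_p}=\max_{1\le k\le(p-2)/3}\binom{p-k-3}{k-1}.$$

*One has $\gamma_5=1$, $\gamma_{11}=1/10$, $\gamma_{20}=1/495$, and $\gamma_p^{1/p}\to(\sqrt5-1)/2$.*

## 4 Application to benchmark functions

### 4.1 The Ishigami function

Let $f=\sin X^1+7\sin^2X^2+0.1\,(X^3)^4\sin X^1$, with inputs uniform on $[-\pi,\pi]$ [11]. Here $\mathcal A=\{1,2,13\}$ and $\mathcal Z_0=\{3\}$.

Let $\phi\in\mathcal C_{\mathcal Z}$. The equation $\check\phi_{13}=0$ gives $\phi_{123}=0$, and then $\check\phi_2=0$ gives $\phi_{12}=\phi_{23}=0$. Theorem 3.2(iii) therefore applies. The algorithm is consistent for $\beta\ge-1$. For $\beta<-1$, it almost surely gives positive limits to the three null interactions $12$, $23$ and $123$.

### 4.2 A discontinuous function

The strategies are compared in [4] on $f=X^1\mathbf 1_{X^3>0}+X^2\mathbf 1_{X^3<0}+X^3$. With three standard Gaussian inputs, $\mathcal Z=\{12,123\}$. The equations $\check\phi_{13}=\check\phi_1=0$ give $\mathcal C_{\mathcal Z}=\{0\}$, so every $\beta$-rule is consistent on this function.

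The rule "1/S" is nevertheless slower than uniform sampling. The series $\sum_n\eta_{n+1}\|\hat{\mathbf S}_n-\mathbf S^*\|_1^2$ diverges for the former by Theorem 3.2(iv), and converges for the latter by (4) below.

### 4.3 Polynomial codes

Take inputs uniform on $[-1,1]$, $w=[p-1]$, and

$$f_k(X)=X^p+\sum_{v\subset w,\ 1\le|v|\le k}\ \prod_{i\in v}X^i .$$

The monomials are the Hoeffding components, so the indices have the pattern required in Theorem 3.3. To check (H), note that $\mathbb EY=0$, pick $i\notin u$, and set all the other inputs to $0$. The two outputs are then the two copies of $X^i$, so the support contains $[-1,1]^2$.

For $p=5$ and $k=1$, the code is $X^1+\dots+X^5$. With positive probability, the rule "1/S" converges to a vector that gives less than $0.01$ to the main effect of $X^5$ and more than $0.19$ to the five-way interaction. The true values are $0.2$ and $0$.

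## 5 Conclusions and perspectives

**Discussion on the theoretical results.** The sign of $\beta$ decides universal consistency. All our results concern square-summable steps, so they do not cover the steps of order $n^{-1/2}$ used in the experiments of [4]. Theorem 3.3 gives no useful lower bound on the probability of failure from the uniform initial point.

**Choice of the sampling rule.** Theorem 3.1 offers two safe ways of favouring small indices. One is to use a logarithmic weight. The other is to mix any rule with a proportion $\varepsilon_n$ of uniform sampling such that $\sum_n\eta_{n+1}\varepsilon_n=\infty$.

**Fixed dimension.** We have not settled whether "1/S" is always consistent for $p=4$. For fixed $p\geq4$, we also do not know whether some negative exponents are safe for all codes. Corollary 3.4 shows that any interval of safe exponents $[-\gamma,0]$ must be exponentially short.

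## Appendix A. Proof of the theoretical results

Rescaling $Y$ and the steps, we assume $\operatorname{Var}(Y)=1$. We write $D_{n,u}=D_u(\hat{\mathbf S}_n)$ and $e_n=\hat m_n-\mathbb EY$. We also set

$$K_n(s)=\mathrm{KL}(s\,\|\,\hat{\mathbf S}_n),\qquad\theta_n=(\log\hat{\mathbf S}_n)^{\vee},$$

so that $\log\hat S_{n,v}=\sum_{u\supset v}\theta_{n,u}$. In particular, $\theta_{n,[p]}=\log\hat S_{n,[p]}$.

The constants $c,C$ may change from line to line. In A.2, A.3 and A.5 they may depend on the trajectory. When $\beta<0$, we put $\gamma=-\beta$.

### A.1 Two pathwise inequalities

**Lemma A.1.** *There are almost surely finite random variables $\omega_j\to0$ such that, for all $n\ge j$, $u\ne[p]$ and $s\in\Delta$,*

$$\Big|\theta_{n,u}-\theta_{j,u}+\sum_{t=j}^{n-1}\eta_{t+1}a_{t,u}D_{t,u}\Big|\le\omega_j,\tag{2}$$

$$K_n(s)+\sum_{t=j}^{n-1}\eta_{t+1}\sum_va_{t,v}D_{t,v}\big(D_{t,v}-D_v(s)\big)\le K_j(s)+\omega_j .\tag{3}$$

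*Moreover, let $r_j=\sum_{t>j}\eta_t^2$. On the event $\{j|e_j|\le1\}$, we have $\mathbb E[\omega_j\mid\mathcal F_j]\le C(\sqrt{r_j}+r_j)$, where $C$ depends only on the code.*

*Proof.* Put

$$\xi_{t+1,u}=\eta_{t+1}\big(a_{t,u}D_{t,u}-g_{t+1}\mathbf 1_{U_{t+1}=u}\big)$$

and

$$\omega_j=\sup_{n\ge j}\sum_u\Big(\Big|\sum_{t=j}^{n-1}\xi_{t+1,u}\Big|+\Big|\sum_{t=j}^{n-1}\xi_{t+1,u}D_{t,u}\Big|\Big)+\sum_{t>j}\eta_t^2g_t^2 .$$

An iteration adds $-\eta_{t+1}g_{t+1}b_{U_{t+1}}$ and a multiple of $b_{[p]}$ to $\log\hat{\mathbf S}_t$. This gives (2).

With $\eta=\eta_{t+1}$, $g=g_{t+1}$ and $U=U_{t+1}$, Hoeffding's lemma gives

$$K_{t+1}(s)-K_t(s)=\eta g\langle b_U,s\rangle+\log\langle\hat{\mathbf S}_t,e^{-\eta gb_U}\rangle\le-\eta g\big(D_{t,U}-D_U(s)\big)+\eta^2g^2 .$$

Summing over $t$ and using $|D_v(s)|\le1$ gives (3).

The Pick-Freeze identity yields

$$\mathbb E[g_{t+1}\mid\mathcal F_t,U_{t+1}=u]=D_{t,u}-e_t^2\big(1-\langle b_u,\hat{\mathbf S}_t\rangle\big),\qquad\mathbb E[g_{t+1}^2\mid\mathcal F_t]\le C(1+e_t^4).$$

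So $\xi_{t+1,u}$ is the sum of a martingale increment with conditional variance at most $C\eta_{t+1}^2(1+e_t^4)$ and a bias at most $\eta_{t+1}e_t^2$ in absolute value. The same is true of $\xi_{t+1,u}D_{t,u}$.

The $Y_t$ are i.i.d. whatever the rule. Hence, on $\{j|e_j|\le1\}$ and for $t\ge j$,

$$\mathbb E[e_t^2\mid\mathcal F_j]\le\frac C{t+1},\qquad\mathbb E[e_t^4\mid\mathcal F_j]\le C.$$

Doob's inequality for the martingales and Cauchy–Schwarz for the biases give the bound on $\mathbb E[\omega_j\mid\mathcal F_j]$. For $j=0$, the same estimates show that all the series defining $\omega_0$ converge almost surely. Thus $\omega_j\to0$. ∎

Taking $s=\mathbf S^*$ and $j=0$ in (3), we obtain almost surely

$$\mathcal E:=\sum_n\eta_{n+1}\sum_ua_{n,u}D_{n,u}^2<\infty,\qquad\inf_n\hat S_{n,v}>0\quad(v\in\mathcal A).\tag{4}$$

By (2) and Cauchy–Schwarz, for $u\ne[p]$,

$$|\theta_{n,u}|\le C+\Big(\mathcal E\sum_{t<n}\eta_{t+1}a_{t,u}\Big)^{1/2}.\tag{5}$$

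### A.2 Proof of Theorem 3.1

**Step 1: Convergence.** Fix a trajectory on which Lemma A.1 holds, and a cluster point $s$ of $(\hat{\mathbf S}_n)$. By Pinsker's inequality, there is $\kappa>0$ such that $K_t(s)\le\kappa$ implies

$$|D_{t,v}-D_v(s)|\le|D_{t,v}|\qquad\text{for all }v.$$

Indeed, this is an equality if $D_v(s)=0$, and otherwise it holds in a neighbourhood of $s$.

Let $\mathcal E_j$ be the tail from $j$ of the series in (4). If $K_t(s)\le\kappa$ for $j\le t<n$, then (3) gives

$$K_n(s)\le K_j(s)+\omega_j+\mathcal E_j .$$

The right side tends to $0$ along a subsequence of times $j$. Once it is below $\kappa$, the inequality holds for all $n\ge j$ by induction. Hence $K_n(s)\to0$. The other claims in (i) follow from (4).

**Step 2: Identification.** The vector $d=\hat{\mathbf S}_\infty-\mathbf S^*$ vanishes outside the support of $\hat{\mathbf S}_\infty$, because that support contains $\mathcal A$. If $d\neq0$, choose $u$ minimal for inclusion with $d_u\ne0$. Then $D_u(\hat{\mathbf S}_\infty)=d_u\ne0$, so $T_u<\infty$. This proves (ii).

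**Step 3: Weight functions.** Let $\tau_n=\sum_{t\le n}\eta_t$. By (5), the differences between the coordinates of $\log\hat{\mathbf S}_n$ are at most $C(1+\sqrt{\tau_n})$. The largest coordinate of $\hat{\mathbf S}_n$ exceeds $2^{-p}$, so $|\log\hat S_{n,v}|\le C(1+\sqrt{\tau_n})$ for all $v$.

It follows that $\sum_v\pi(\hat S_{n,v})\le C(1+\tau_n)$. If $\hat S_{\infty,u}>0$, then

$$T_u\ge c\sum_n\frac{\eta_{n+1}}{1+\tau_n}=\infty ,$$

and (ii) applies. ∎

### A.3 Proof of Theorem 3.2

Put $h_n=\eta_{n+1}/\sum_v\hat S_{n,v}^{-\gamma}$ and $\sigma_n=\sum_{t<n}h_t$. Then

$$\eta_{n+1}a_{n,u}=h_n\hat S_{n,u}^{-\gamma}.$$

So $T_u\ge\sigma_\infty$ for all $u$, and $T_u\le C\sigma_\infty$ if $\hat S_{\infty,u}>0$. Therefore $\mathsf{St}=\{\sigma_\infty<\infty\}$.

Hoffman's bound, applied to the nonnegative vector $-\log\hat{\mathbf S}_n$, gives for every $\mathcal V\subset\Upsilon$

$$\operatorname{dist}\big(-\log\hat{\mathbf S}_n,\ \mathcal C_{\mathcal V}\big)\le C\sum_{u\notin\mathcal V}\big(|\log\hat S_{n,u}|+|\theta_{n,u}|\big).\tag{6}$$

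**Step 1: Proof of (i).** Outside $\mathsf{St}$, Theorem 3.1(ii) applies. On $\mathsf{St}$, let $\mathcal V\subset\mathcal Z$ be the zero set of $\hat{\mathbf S}_\infty$. It is nonempty, since otherwise $h_n\ge c\,\eta_{n+1}$.

For $u\notin\mathcal V$, the sequence $\log\hat S_{n,u}$ is bounded and $T_u<\infty$. Thus $\theta_{n,u}$ is bounded, by (5) if $u\ne[p]$ and directly if $u=[p]$.

By (6), $-\log\hat{\mathbf S}_n$ stays at a bounded distance from $\mathcal C_{\mathcal V}$, while its coordinates in $\mathcal V$ tend to $+\infty$. For large $n$, its nearest point in $\mathcal C_{\mathcal V}$ is therefore positive on $\mathcal V$.

**Step 2: Proof of (ii).** Apply (1) to $\mathcal Z^\circ$. At each time $n$, some $u\in\mathcal Z^\circ$ satisfies

$$|D_{n,u}|\ge c\max_{v\in\mathcal Z^\circ}\hat S_{n,v}\ge c\,\hat S_{n,u}.$$

For this $u$, since $\gamma\ge2$,

$$\eta_{n+1}a_{n,u}D_{n,u}^2\ge c^2h_n\hat S_{n,u}^{2-\gamma}\ge c^2h_n .$$

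Hence $\sigma_\infty\le\mathcal E/c^2<\infty$.

**Step 3: Proof of (iii) for $\gamma\le1$.** We show that, for any code and any $\gamma\le1$,

$$\text{on }\mathsf{St},\text{ the zero set }\mathcal V\text{ of }\hat{\mathbf S}_\infty\text{ is not contained in }\mathcal Z_0.\tag{7}$$

Under the hypothesis of (iii), Step 1 gives $\mathcal V\subset\mathcal Z_0$, so (7) implies $\mathbb P(\mathsf{St})=0$.

Suppose that $\mathcal V\subset\mathcal Z_0$. For $u\in\mathcal V$, we have $u\neq[p]$ and $D_{n,u}=\sum_{v\subset u}\hat S_{n,v}\ge0$. So $\theta_{n,u}$ is bounded above, by (2). The other coordinates of $\theta_n$ are bounded by Step 1. For $v\subset u$, it follows that

$$\log\hat S_{n,v}-\log\hat S_{n,u}=\sum_{u'\supset v,\ u'\not\supset u}\theta_{n,u'}\le C .$$

Thus, for $u\in\mathcal V$,

$$0\le\eta_{n+1}a_{n,u}D_{n,u}\le Ch_n\hat S_{n,u}^{1-\gamma}\le Ch_n .$$

This is summable, so all of $\theta_n$ is bounded. Then $\mathcal V=\emptyset$, which contradicts Step 1.

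**Step 4: Proof of (iii) for $\gamma>1$.** Suppose that $\sigma_\infty=\infty$. By (4) and (5), $|\theta_{n,u}|\le C(1+\sqrt{\sigma_n})$ for $u\in\mathcal A$. Then (6) with $\mathcal V=\mathcal Z$ gives

$$|\log\hat S_{n,v}|\le C(1+\sqrt{\sigma_n})\qquad\text{for all }v\notin\mathcal Z_0 .$$

Let $u$ be maximal in $\mathcal Z_0$. Its strict supersets lie outside $\mathcal Z_0$, so Möbius inversion gives

$$\log\hat S_{n,u}=\theta_{n,u}+O(1+\sqrt{\sigma_n}).$$

Set $L_n=\sum_{t<n}\eta_{t+1}a_{t,u}D_{t,u}$. Since $D_{n,u}\ge\hat S_{n,u}$,

$$L_{n+1}-L_n\ge h_n\hat S_{n,u}^{1-\gamma}\ge h_n .$$

Hence $L_n\ge\sigma_n\to\infty$. By (2), $\log\hat S_{n,u}\le-L_n/2$ for large $n$, and so

$$h_n\le(L_{n+1}-L_n)\,e^{-(\gamma-1)L_n/2}.$$

The increments of $L_n$ are bounded, so the right side is summable by comparison with an integral. This contradicts $\sigma_\infty=\infty$.

**Step 5: Proof of (iv).** No element of $\mathcal C_{\mathcal Z}$ is positive on all of $\mathcal Z$. By convexity, there is $v\in\mathcal Z$ at which all its elements vanish.

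For $u\in\mathcal A$, (4) gives $a_{n,u}\le C\hat S_{n,v}^\gamma$, and therefore

$$a_{n,u}|D_{n,u}|\le C\|\hat{\mathbf S}_n-\mathbf S^*\|_1^{1+\gamma}.$$

If the series in (iv) converged, $\theta_{n,u}$ would be bounded for all $u\in\mathcal A$, by (2) and (4). Then (6) with $\mathcal V=\mathcal Z$ would give $\inf_n\hat S_{n,v}>0$, which makes the series diverge. ∎

### A.4 Proof of Theorem 3.3

We construct a region in which the largest subsets of $w$ receive almost all the effort. We then show that the algorithm can enter this region and never leave it.

By density, we may assume that $s^\dagger_v>0$ for every $v\not\subset w$. Define

$$\phi_v=\binom{|v|-1}{k}\mathbf 1_{v\subset w},\qquad\mathcal N=\{u\subset w:|u|\ge m-k\},\qquad E=\operatorname{span}\{b_u:u\in\mathcal N\}.$$

The support of $s^\dagger$ is $\{\phi=0\}$, and $D_u(s^\dagger)=0$ for $u\subset w$. The weights $\phi$ are those of the remainder in the iterated jackknife inequalities [10].

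Let $\ell=\binom{m-k-2}{k-1}$, so that $\gamma\ell\ge1$. For $u'\in\mathcal N$,

$$\phi_{u'}\ge\binom{m-k-1}k=\frac{m-k-1}{k}\,\ell\ge2\ell .$$

For $u\subset w$ outside $\mathcal N$, we have $\phi_u\le\binom{m-k-2}k=\binom{m-k-1}k-\ell$. Consequently, for $u'\in\mathcal N$ and $u\notin\mathcal N$,

$$\gamma(\phi_{u'}-\phi_u)\ge\begin{cases}1&\text{if }u\subset w,\\2&\text{otherwise.}\end{cases}\tag{8}$$

**Step 1: The space $E$.** Let $\mathcal A_w=\{v\subset w:1\le|v|\le k\}$. We claim that the restriction map $E\to\mathbb R^{\mathcal A_w}$ is onto, with kernel $\mathbb R\phi$.

The elements of $E$ vanish at every $v\not\subset w$. If $v\subset w$ has indicator vector $z$, then $(b_u)_v=\prod_{i\in w\setminus u}(1-z_i)$. So on the subsets of $w$, the space $E$ consists of the multilinear polynomials in $z$ of degree at most $k$.

By triangularity, such a polynomial is determined by its values on the sets of size at most $k$, the empty set included, and these values are arbitrary. The restriction map is thus onto, with a kernel of dimension at most one. This kernel contains $\phi=(|z|-1)\cdots(|z|-k)/k!$, which proves the claim.

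For $s\in\Delta$, let $\delta=\max_{u\in\mathcal N}|D_u(s)|$. Each fixed $y\in E$ satisfies $|\langle y,s-\mathbf S^*\rangle|\le C\delta$. Taking $y=\phi$ bounds $s_v$ by $C\delta$ wherever $\phi_v>0$. Next take $y$ equal on $\mathcal A_w$ to the indicator of a single set. Together these choices give

$$|s_v-S^*_v|\le C\delta\qquad\text{for all }v\subset w.\tag{9}$$

**Step 2: The trapping region.** Define $x^\dagger_v=\log s_v^\dagger$ if $\phi_v=0$, and $x_v^\dagger=0$ otherwise. For $\kappa>0$, let $\mathcal R_\kappa$ be the set of positive $s\in\Delta$ such that

$$\mathrm{KL}(s^\dagger\|s)<\kappa\qquad\text{and}\qquad\big|(\log s-x^\dagger)^\vee_u\big|<\kappa\quad\text{for all }u\notin\mathcal N\cup\{[p]\}.$$

This set is open. It is nonempty, since it contains the normalization of $\exp(x^\dagger-\lambda\phi)$ for large $\lambda$.

Let $s\in\mathcal R_1$. In this step, all constants are uniform over $\mathcal R_1$. The second condition gives

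$$\log s=\mu\mathbf 1+y+O(1)\qquad\text{with }\mu\in\mathbb R,\ y\in E.$$

The first condition bounds $\log s$ on $\{\phi=0\}$. Evaluating at $[p]$, where $y$ vanishes, shows that $\mu$ is bounded. Hence $y$ is bounded on $\mathcal A_w$. By Step 1, there is $\rho>0$ such that

$$C^{-1}\rho^{\phi_v}\le s_v\le C\rho^{\phi_v}\qquad\text{for all }v.$$

Taking $v\subset w$ of size $k+1$ and using (9), we get $\rho\le C\delta\le C$.

Let $a$ be the $\beta$-rule at $s$, and let $u'\in\mathcal N$ attain $\delta$. For $u\notin\mathcal N$,

$$\frac{a_u}{a_{u'}}=\Big(\frac{s_{u'}}{s_u}\Big)^\gamma\le C\rho^{\gamma(\phi_{u'}-\phi_u)}.$$

If $u\subset w$, this is at most $C\delta$ by (8), and $|D_u(s)|\le C\delta$ by (9). Otherwise it is at most $C\delta^2$, and $|D_u(s)|\le1$. In both cases $a_u|D_u(s)|\le Ca_{u'}\delta^2$. So there is a constant $C_1$ such that

$$\sum_{u\notin\mathcal N}a_u|D_u(s)|\le C_1Q(s),\qquad\text{where}\quad Q(s)=\sum_{u\in\mathcal N}a_uD_u(s)^2 .\tag{10}$$

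**Step 3: Staying in the region.** Choose $\kappa\le1$ such that $\sqrt{2\kappa}<\varepsilon$ and $C_1\sqrt{2\kappa}\le1/2$. Put $\kappa'=\kappa/(2+4C_1)$. We claim that

$$\hat{\mathbf S}_j\in\mathcal R_{\kappa'}\ \text{ and }\ \omega_j\le\kappa'\quad\Longrightarrow\quad\hat{\mathbf S}_n\in\mathcal R_\kappa\ \text{ for all }n\ge j.\tag{11}$$

Assume that $\hat{\mathbf S}_t\in\mathcal R_\kappa$ for $j\le t<n$. Pinsker's inequality gives $|D_{t,v}-D_v(s^\dagger)|\le\sqrt{2\kappa}$ for all $v$. Apply (3) with $s=s^\dagger$. The subsets in $\mathcal N$ contribute $Q(\hat{\mathbf S}_t)$ to the inner sum. By (10), the others contribute at least $-Q(\hat{\mathbf S}_t)/2$. Hence

$$K_n(s^\dagger)+\frac12\sum_{t=j}^{n-1}\eta_{t+1}Q(\hat{\mathbf S}_t)<2\kappa'\le\kappa .$$

For $u\notin\mathcal N\cup\{[p]\}$, (2) and (10) then give

$$|\theta_{n,u}-\check x^\dagger_u|<\kappa'+\kappa'+4C_1\kappa'=\kappa .$$

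Thus $\hat{\mathbf S}_n\in\mathcal R_\kappa$, and (11) follows by induction. On this event, $\|\hat{\mathbf S}_\infty-s^\dagger\|_1\le\sqrt{2\kappa}<\varepsilon$.

The constant $\kappa'$ does not depend on the steps. Taking $j=0$ and $\hat{\mathbf S}_0\in\mathcal R_{\kappa'}$, Lemma A.1 and Markov's inequality give the last assertion of the theorem.

**Step 4: Reaching the region.** By (H), there is $c\in(0,1/2]$ such that the square $[\mathbb EY-3c,\mathbb EY+3c]^2$ lies in the support of $(Y,Y^{(u)})$ for every $u\ne[p]$.

Consider deterministic scenarios in which $U_n\neq[p]$, the outputs lie in this square, and $Y_n=\mathbb EY+(-1)^nc$. Then $n|e_n|\le c$. For $n\ge10$, the modulus of $Y_{n+1}-\hat m_n$ lies in $[0.9c,1.1c]$. As $Y'_{n+1}$ varies, $g_{n+1}$ therefore takes every value in $[-c^2,c^2]$.

The coordinates $(\theta_{n,u})_{u\ne[p]}$ determine $\hat{\mathbf S}_n$. At each step, any one of them can be moved by any amount of modulus at most $c^2\eta_{n+1}$. Since $\sum\eta_n=\infty$, for every large $j$ some scenario ends with $\hat{\mathbf S}_j\in\mathcal R_{\kappa'}$.

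For fixed $U_1,\dots,U_j$, the pair $(\hat{\mathbf S}_j,e_j)$ is continuous in the outputs. All sampling probabilities are positive. Hence the event

$$\{\hat{\mathbf S}_j\in\mathcal R_{\kappa'},\ j|e_j|\le1\}$$

has positive probability. For large $j$, Lemma A.1 gives $\mathbb P(\omega_j\le\kappa'\mid\mathcal F_j)\ge1/2$ on this event. We conclude by (11). ∎

### A.5 Proof of Corollary 3.4

**Item (iii).** Apply Theorem 3.3 to the code $f_k$ of Section 4.3, with $m=p-1$ and the maximizing $k$. The admissible set of vectors $s^\dagger$ is not reduced to $\mathbf S^*$, so the rule is inconsistent.

For the limit, $1/\gamma_p$ is at most the Fibonacci number $\sum_j\binom{p-4-j}j$. Stirling's formula at $k\sim\frac{5-\sqrt5}{10}\,p$, which is below $(p-2)/3$ for large $p$, gives the same exponential rate from below.

**Item (i).** Combine (iii) with Theorem 3.1(iii).

**Item (ii).** For $\beta<-1$, use the Ishigami function when $p=3$. When $p=2$, use $f=X^1$. For this code $\mathcal Z=\{2,12\}$, and $\check\phi_1=0$ forces $\phi_{12}=0$, so Theorem 3.2(i) and (iii) give inconsistency.

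Now let $-1\le\beta<0$. It suffices to work on $\mathsf{St}$. Let $\mathcal V$ be the zero set of $\hat{\mathbf S}_\infty$, and let $\phi\in\mathcal C_{\mathcal V}$ be positive on $\mathcal V$.

Suppose that $[p]\notin\mathcal V$. If a singleton $\{i\}\notin\mathcal V$ were contained in a pair of $\mathcal V$, we would have $\check\phi_i<0$. So $\mathcal V$ is closed under taking nonempty subsets. This gives $\mathcal V\subset\mathcal Z_0$, contrary to (7).

Hence $[p]\in\mathcal V$. The identity $\check\phi_{[p]\setminus i}=\phi_{[p]\setminus i}-\phi_{[p]}$ then shows that every $[p]\setminus i$ belongs to $\mathcal V$. This is impossible for $p=2$. For $p=3$, it means that $\hat{\mathbf S}_\infty$ and $\mathbf S^*$ are both carried by singletons.

Suppose that these two vectors differ. They then differ at two singletons, say $1$ and $2$, which lie outside $\mathcal V$ because $\mathcal V\subset\mathcal Z$. Now

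$$D_{13}(\hat{\mathbf S}_\infty)=S^*_2-\hat S_{\infty,2}\ne0,$$

so $T_{13}<\infty$ and $\theta_{n,13}$ is bounded. The sequence $\theta_{n,1}$ is bounded too, by Step 1 of A.3. Therefore

$$\log\hat S_{n,1}-\log\hat S_{n,12}=\theta_{n,1}+\theta_{n,13}$$

is bounded. This contradicts $1\notin\mathcal V$ and $12\in\mathcal V$. ∎

## Appendix B. Standard inequalities

**Pinsker's inequality.** For $s,s'\in\Delta$, one has $\|s-s'\|_1^2\le2\,\mathrm{KL}(s\|s')$.

**Hoeffding's lemma** [8]. If $B$ is a random variable with values in $[0,1]$, then $\log\mathbb E e^{\lambda B}\le\lambda\,\mathbb EB+\lambda^2/8$ for every real $\lambda$.

**Hoffman's bound** [9]. If the polyhedron $P=\{x:Ax\le b\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(x,P)\le C\|(Ax-b)_+\|$ for every $x$.
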